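# Rank-Based Best Subset Selection on Fixed Designs: Sharp Geometric Conditions in Place of Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares on the ranks of the response can select variables in a single index model when the predictors satisfy a linearity condition. This condition is usually defended by the Hall–Li theorem, which makes it approximately true in most directions. We ask whether the approximation is accurate enough for exact selection. For the raw response it is not, even when the relevant predictors are Gaussian. For ranks in a transformation model it is, and the predictors need not be random at all.

Consider a fixed design with bounded sparse eigenvalues, a smooth error density and $s$ coefficients of comparable size. We prove that rank-based best subset selection is exact for most sign patterns when $n\gtrsim s\log p$, under two geometric conditions on the normalized relevant parts of the rows. Their lengths must agree to within $c(\log s)^{-1/2}$, and their inner products and entries must be at most $c(\log p)^{-3/2}$. Both rates are sharp when $p$ is polynomial in $s$. Splicing finds the subset in polynomial time when the sparse condition number is below 3. We also show that the result does not extend to general single index models.

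## 1 Introduction

A single index model (SIM) relates a response $Y$ to predictors $X\in\mathbb R^p$ through one linear combination $b^\top X$. An important subclass is the transformation model
$$Y=g(b^\top X+e),\tag{1}$$
where $g$ is unknown and strictly increasing and the error $e$ is independent of $X$. It contains the linear, Box–Cox, proportional hazards and proportional odds models.

When $b$ has only $s$ nonzero entries, the main task is to find them. Tang et al. (2023) propose RankABESS, which regresses the ranks of the responses on the predictors under an $\ell_0$ constraint, using the splicing algorithm of Zhu et al. (2020). Related $\ell_1$ methods are studied by Wang and Zhu (2015), Neykov et al. (2016) and Rejchel and Bogdan (2020). All rely on a form of the linearity condition of Li and Duan (1989), which says that $\mathbb E[X\mid b^\top X]$ is linear in $b^\top X$.

Tang et al. regard this condition as mild because Hall and Li (1993) show that it holds approximately in high dimensions. Exact selection, however, asks a great deal of the approximation. The index involves $s$ coordinates rather than $p$. Its entries have size $s^{-1/2}$, and the error must be smaller than this for every irrelevant predictor at once. We therefore ask: **is approximate linearity enough for the rank-based best subset to be the true one?**

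We first review what is known. Leeb (2013) and Steinberger and Leeb (2018) extend the Hall–Li theorem, and the latter give explicit bounds. They treat predictors with a density and uniformly random directions, and their general bounds are much larger than $s^{-1/2}$ in dimension $s$. Ai et al. (2014) and Goldstein and Wei (2019) bound estimation errors for non-Gaussian designs with independent entries. Closest to our question, Erdogdu et al. (2019) prove a population sup-norm bound that permits support recovery. They assume that the whitened coordinates have constant first and second conditional moments, as under independence. Linearity can also be avoided by changing the method, for instance by maximizing a rank correlation (Han, 1987) or by fitting the link (Dai et al., 2022). To our knowledge, no exact selection guarantee for least squares on ranks covers fixed designs or general dependence among the predictors.

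In this paper we answer the question in three parts.

1. In model (1), the rank-based best subset is correct for most sign patterns of $b$ on every well-conditioned fixed design whose relevant rows have nearly equal lengths and are nearly orthogonal. These are the conditions of Diaconis and Freedman (1984), and logarithmic accuracy suffices.
2. The two logarithmic rates, with exponents $1/2$ and $3/2$, cannot be improved.
3. The conclusion is false for the raw response, and false for ranks in a general SIM.

The reason is a symmetry. The leading departure from linearity can be as large as the signal, but it is an even function of $b$. In model (1) the expected ranks are odd functions of $b$, whatever the design, the link and the skewness of the error. Ranking therefore removes the leading term exactly.

Section 2 gives the setting and Section 3 recalls the procedures. Section 4 states the guarantees, and Section 5 gives the counterexamples. Section 6 concludes. Proofs are in the Appendix.

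## 2 Notation and Settings

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm. For $v,v'\in\mathbb R^n$, let $\langle v,v'\rangle_n=v^\top v'/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. Index sets used as subscripts select coordinates, columns or blocks. A symmetric matrix satisfies $\mathrm{SRC}(k,m,M)$, where $m>0$, if all its principal submatrices of order at most $k$ have their eigenvalues in $[m,M]$.

The letters $K$ and $c$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $m$, $M$ and the error law.

### 2.2 Identification of Index Direction

The design $\mathbf X=(x_1,\dots,x_n)^\top$ is fixed. Its columns are centered, and $C=\mathbf X^\top\mathbf X/n$ has unit diagonal. We observe $y_i=g(b^\top x_i+e_i)$ with i.i.d. errors. The support $\mathcal A^\star$ of $b$ is any set of size $s\ge2$, and $p\ge3$.

Following Candès and Plan (2009), we describe a typical index by random signs:
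$$b_j=\epsilon_ja_j,\qquad j\in\mathcal A^\star .$$
The magnitudes $a_j>0$ are fixed, with extremes $a_{\min}$ and $a_{\max}$. The $\epsilon_j$ are independent uniform signs, independent of the errors. Probabilities refer to the signs and the errors.

Put $u_i=(a_jx_{ij})_{j\in\mathcal A^\star}$, so that $b^\top x_i=\epsilon^\top u_i$. Define
$$\delta=\max_i\big|\|u_i\|^2-1\big|,\qquad \mu=\max\Big\{\max_{i\ne k}|u_i^\top u_k|,\ \max_i\|u_i\|_\infty\Big\}.$$
The radius 1 is only a normalization, since a common rescaling of $b$ and $e$ is absorbed by $g$.

Let $r_i$ be the rank of $y_i$ and put $R_i=r_i/n-(n+1)/(2n)$. Let $\varphi$ be the characteristic function of $e_1$. If $\varphi\in L^2$, Fourier inversion gives
$$G(x):=\tfrac12\,\mathbb E\,\mathrm{sgn}(x+e_1-e_2)=\frac1\pi\int_0^\infty\frac{\sin tx}{t}\,|\varphi(t)|^2\,dt.\tag{2}$$
There are almost surely no ties, and $R_i=(2n)^{-1}\sum_k\mathrm{sgn}(y_i-y_k)$. Hence
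$$\mathbb E[R_i\mid\epsilon]=\frac1n\sum_{k=1}^nG\big(\epsilon^\top(u_i-u_k)\big).\tag{3}$$
This pairwise representation is classical (see Cheng et al., 1995). What matters here is that it is odd in $\epsilon$. Our target is $\kappa b$, where
$$\kappa=\frac1\pi\int_0^\infty e^{-t^2}|\varphi(t)|^2\,dt\in\Big(0,\frac1{2\sqrt\pi}\Big].$$
This is the proportionality constant that a Gaussian design would give.

## 3 Methodology

We study the procedures of Tang et al. (2023), with their loss divided by $n$:
$$l_n(\beta)=\|r/n-\mathbf 1/2-\mathbf X\beta\|_n^2=\|R-\mathbf X\beta\|_n^2+\frac1{4n^2}.$$
The best subset problem is
$$\min_\beta\ l_n(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s.\tag{4}$$
The oracle estimator $\hat\beta^o$ minimizes $l_n$ over vectors supported on $\mathcal A^\star$.

**RankBESS** maintains a set $\mathcal B$ of size $s$, the least squares fit $\hat\beta$ on $\mathcal B$, and $d=\mathbf X^\top(R-\mathbf X\hat\beta)/n$. A splice of size $k$ removes the $k$ members of $\mathcal B$ with the smallest $|\hat\beta_j|$, adds the $k$ nonmembers with the largest $|d_j|$, and refits. The algorithm tries all feasible sizes $k\le s$ in turn and accepts the first splice that lowers $l_n$ by more than a threshold $\tau$. It repeats this until no splice is accepted.

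**RankABESS** runs RankBESS for each size up to $s_{\max}$. It returns the candidate that minimizes
$$\mathrm{GIC}_\lambda(\mathcal B)=\log\min_{\mathrm{supp}(\beta)\subseteq\mathcal B}l_n(\beta)+\lambda|\mathcal B| .$$
Tang et al. take $\lambda=\log p\,\log\log n/n$.

## 4 Theory

Theorem 1 is a sup-norm form of the Hall–Li phenomenon for ranks. Theorems 2 and 3 turn it into selection guarantees. We use three conditions.

**(B1)** $\int_0^\infty(1+t)^5|\varphi(t)|^2\,dt<\infty$.

This asks for a smooth error density, but for no moments and no symmetry. It covers Gaussian, Cauchy, Student, logistic and Gumbel errors.

**(B2)** $C$ satisfies $\mathrm{SRC}(2s,m,M)$.

This is the only condition on the irrelevant predictors. They may be interactions, indicators or other nonlinear functions of the relevant ones.

**(B3)** $\delta\le1$ and $\mu\log^{3/2}p\le1$.

This takes the place of linearity. The resulting error level is
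$$\eta=\sqrt{\frac{\log p}{n}}+a_{\max}\Delta,\qquad \Delta=\delta\sqrt{\log s}+\sqrt{\mu\log p}+\mu\log^{3/2}p .$$

**Theorem 1.** *Assume (B1)–(B3). With probability at least $1-7/s$,*
$$\|\hat\beta^o-\kappa b\|_\infty\le K\eta\qquad\text{and}\qquad\big\|\mathbf X^\top(R-\mathbf X\hat\beta^o)/n\big\|_\infty\le K\eta .$$

The first term of $\eta$ is the usual noise level of a linear model. The second is the cost of fitting a linear model to the ranks.

**Theorem 2.** *Assume (B1)–(B3) and $a_{\min}\ge K_1\eta$, with $K_1$ a sufficiently large constant. The following hold with probability at least $1-7/s$.*

1. *The unique solution of (4) is $\hat\beta^o$, and it has the support and signs of $b$.*
2. *If $M<3m$ and $0<\tau\le c\,a_{\min}^2$, then RankBESS returns $\hat\beta^o$ from every initial set, after at most $1/(4\tau)$ accepted splices.*

For coefficients of comparable size, the signal condition splits into three simple requirements.

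**Corollary 1.** *Assume (B1), (B2) and $a_{\max}\le\varrho\,a_{\min}$. With constants depending also on $\varrho$, the conclusions of Theorem 2 hold whenever*
$$n\ge Ks\log p,\qquad\delta\le\frac{c}{\sqrt{\log s}},\qquad\mu\le\frac{c}{\log^{3/2}p}.\tag{5}$$
*Taking $\tau$ to be a small constant multiple of $1/s$ gives $O(s)$ accepted splices.*

**Remark 1.** A sample size of order $s\log(p-s)$ is necessary even in the Gaussian linear model (Wainwright, 2009). Tang et al. assume $s^2\log p=o(n)$.

**Remark 2.** Consider a balanced two-level design, with entries $\pm1$ and $a_j=s^{-1/2}$. Then $\delta=0$. Suppose $|x_i^\top x_k|\le\mu_0p$ for $i\ne k$. Hoeffding's inequality for sampling without replacement gives $\mu\le\mu_0+\sqrt{6\log n/s}$ for all but a fraction $1/n$ of the supports. So the geometric conditions can be checked for most supports from the design alone.

The result also covers random designs with no linearity or independence structure.

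**Corollary 2.** *Let the rows be i.i.d. copies of a mean-zero vector $X$ with bounded subgaussian norm, whose covariance has unit diagonal and satisfies $\mathrm{SRC}(2s,m,M)$. Assume (B1), $\sum_ja_j^2=1$ and $a_{\max}\le\varrho\,a_{\min}$. Suppose that $s\log p=o(n)$, that $\log n\,\log^3p=o(s)$, and that*
$$n\,\mathbb P\Big(\Big|\sum_{j\in\mathcal A^\star}a_j^2X_j^2-1\Big|>\delta_0\Big)\to0\quad\text{for some }\delta_0=o\big((\log s)^{-1/2}\big).$$
*Then, after the columns are standardized, the conclusions of Theorem 2 hold with probability tending to one.*

The support size need not be known.

**Theorem 3.** *Assume (B1), (B3) and $s\le s_{\max}$. Let $C$ satisfy $\mathrm{SRC}(2s_{\max},m,M)$ with $M<3m$, and let $0<\tau\le c\,a_{\min}^2$. Suppose that*
$$K_2\eta^2\le\lambda\le c\min\{a_{\min}^2,\,1/s_{\max}\},$$
*with $K_2$ sufficiently large. Then RankABESS returns $\hat\beta^o$ with probability at least $1-K(s^{-1}+a_{\max}^2)$.*

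**Remark 3.** In the setting of Corollary 1, the penalty of Tang et al. qualifies for large $n$ in the range
$$Ks_{\max}\log p\,\log\log n\le n\le s\log p/\Delta^2 .$$
For larger samples, the theorem asks that $\lambda$ stay above a multiple of the squared bias bound $a_{\max}^2\Delta^2$.

## 5 Counterexamples

We now show that the geometric conditions, the ranks and model (1) are all needed. Let $s=N^2\to\infty$, $n=s^6$, $\mathcal A^\star=\{1,\dots,s\}$ and $a_j=s^{-1/2}$. Split $\mathcal A^\star$ into $N$ blocks of size $N$. Let $H\in\mathbb R^{s\times N}$ have as columns the block indicators, scaled to unit length, and let $\xi\sim\mathcal N(0,I_s)$.

Rows are drawn independently from one of the following distributions, and the columns are then standardized. Each distribution has identity covariance.

**Design (a): two groups with slightly different scales.** Let $\delta_0=K_0/\sqrt{\log s}$, and let $\omega$ be a uniform sign independent of $\xi$. Put
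$$X_{\mathcal A^\star}=\sqrt{1+\omega\delta_0}\;\xi,\qquad X_{(\mathcal A^\star)^c}=\omega\sqrt{1-\omega\delta_0}\;H^\top\xi .$$

**Design (b): rare batches with small shifts.** Let $\mu_0=K_0/\log^{3/2}s$. Independently of $\xi$, let $D\in\mathbb R^N$ equal each of the $2N$ signed coordinate vectors of length $\sqrt{\mu_0s}$ with probability $1/(2\mu_0s)$, and equal zero otherwise. Put
$$X_{\mathcal A^\star}=(I-HH^\top)\xi+\frac{H(D+H^\top\xi)}{\sqrt2},\qquad X_{(\mathcal A^\star)^c}=\frac{D-H^\top\xi}{\sqrt2}.$$

**Design (c): one size variable.** Put $X_{\mathcal A^\star}=\xi$ and $X_{s+1}=(\|\xi\|^2-s)/\sqrt{2s}$.

**Theorem 4.** *Assume model (1) and (B1), and let $K_0$ be a sufficiently large constant. Under Design (a) or (b), with probability tending to one, $\|C-I\|_{\rm op}\le1/s$ and no solution of (4) has support $\mathcal A^\star$. Moreover, with probability tending to one,*

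- *under Design (a), $\delta\le2K_0/\sqrt{\log s}$ and $\mu\le s^{-1/3}$;*
- *under Design (b), $\max\{\delta,\mu\}\le K_0/\log^{3/2}s$.*

By Fubini's theorem there are fixed designs with the same properties. Since $p\le2s$ here, neither geometric condition in (5) can be relaxed by more than a constant factor.

**Theorem 5.** *Consider Design (c) with $e\sim\mathcal N(0,1)$, for which $\max\{\delta,\mu\}=O_p(\sqrt{\log s/s})$. The following hold with probability tending to one.*

1. *If $Y=\exp\{2(b^\top X+e)\}$, then (4) selects $\mathcal A^\star$, but the least squares best subset of size $s$ for the raw response does not.*
2. *If $Y=\exp(2b^\top X)+\sigma e$, with $\sigma$ a sufficiently large constant, then (4) does not select $\mathcal A^\star$.*

*Both failures occur for every sign pattern.*

**Remark 4.** In Designs (a) and (c) the relevant predictors are spherically distributed. Condition (A2) of Tang et al., which concerns only the relevant block, therefore holds exactly. So linearity within that block does not by itself make the best subset consistent. Rejchel and Bogdan (2020) impose linearity on the whole predictor vector.

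**Remark 5.** Some sign patterns must be excluded in Theorem 2. Fix $b$, let $X_{\mathcal A^\star}=\xi$ and $Z=b^\top X$, and add the predictor $(Z^3-3Z)/\sqrt6$. It is uncorrelated with $\xi$. By (10) below, its covariance with the population rank is a nonzero constant, so (4) fails by Lemma 5.

## 6 Conclusion and Discussion

Approximate linearity justifies exact selection by least squares on ranks in transformation models. It does not do so for the raw response, or in general SIMs. Ranks are usually adopted for robustness to the errors. Our results show that they also give robustness to the design, and they determine how much.

The guarantees have limits. They need a smooth error density. They concern moderately large supports, since $\mu\ge a_{\max}$ and so (5) forces $s\gtrsim\log^3p$. The condition on $\mu$ is shown to be sharp only when $\log p\asymp\log s$. Its right form for much larger $p$ remains open, as does the case of discrete errors.

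## Appendix: Proofs

Write $a=a_{\max}$. For a pair $P=(i,k)\in\{1,\dots,n\}^2$, put $w_P=u_i-u_k$ and, for $v\in\mathbb R^n$, $v_P=v_i$. Let $\mathbb E_P$ denote the average over all pairs, and let $\Gamma=n^{-1}\sum_iu_iu_i^\top$. Since $\sum_iu_i=0$, conditions (B2) and (B3) give
$$\|w_P\|^2\le8,\qquad\|w_P\|_\infty\le2\mu\le2,\qquad\mathbb E_Pw_Pw_P^\top=2\Gamma\preceq2Ma^2I.\tag{6}$$

Write $P\sim Q$ if the two pairs share an index. Each $P$ is related to at most a fraction $4/n$ of the pairs. Hence, for $F\ge0$,
$$\mathbb E_{P,Q}\,F_PF_Q\mathbb I(P\sim Q)\le\frac4n\,\mathbb E_PF_P^2.\tag{7}$$

By (3),
$$f_v(\epsilon):=\mathbb E\big[\langle v,R\rangle_n\mid\epsilon\big]=\mathbb E_P\,v_PG(\epsilon^\top w_P).$$
Let $f_v^{(1)}(\epsilon)=\sum_j\epsilon_j\,\mathbb E[\epsilon_jf_v]$ be its linear part. Since $f_v$ is odd, the multilinear expansion of $f_v-f_v^{(1)}$ has no terms of degree below three.

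### A.1 A moment inequality

For $F:\{\pm1\}^s\to\mathbb R$, let $\partial_jF$ be half the difference between its values at $\epsilon_j=1$ and at $\epsilon_j=-1$. For a tensor $T$, let $\|T\|_F$ be its Frobenius norm, and let $\|T\|_{\rm op}$ be its largest absolute value on real unit vectors. For order three, let $\|T\|_{\rm mix}$ be the largest Frobenius norm obtained by inserting a real unit vector into one slot. For tensors of order 1, 2 and 3 respectively, put
$$\mathcal M_1(T)=\sqrt q\,\|T\|_F,\qquad\mathcal M_2(T)=\sqrt q\,\|T\|_F+q\|T\|_{\rm op},$$
$$\mathcal M_3(T)=\sqrt q\,\|T\|_F+q\|T\|_{\rm mix}+q^{3/2}\|T\|_{\rm op}.$$

We use two published results, valid for $q\ge2$ with absolute constants.

- Boucheron et al. (2005, Theorem 2): $\|F-\mathbb EF\|_{L_q}\le K\sqrt q\,\big\|\,\|\partial F\|\,\big\|_{L_q}$.
- Latała (2006, Theorem 1): for a real tensor $T$ of order $d\le3$ and independent standard Gaussian vectors $\xi_1,\dots,\xi_d$, we have $\|T(\xi_1,\dots,\xi_d)\|_{L_q}\le K\mathcal M_d(T)$.

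The first bound is at most $K\|\langle\partial F,\xi_1\rangle\|_{L_q}$. If $F$ has no terms of degree below $d$, we can apply it $d$ times, conditionally on the Gaussian vectors already introduced. The second result then gives
$$\|F\|_{L_q}\le K\max_\epsilon\mathcal M_d\big(\partial^dF(\epsilon)\big).\tag{8}$$
This iteration is due to Adamczak and Wolff (2015); see Adamczak et al. (2019) for the discrete cube. Bobkov et al. (2020) combine symmetry with higher-order concentration in a related way, to study the distribution of a typical projection.

### A.2 Four lemmas

**Lemma 1.** *Let $z_P=\alpha w_P+E_P\in\mathbb C^s$, where $|\alpha|\le1$ and $|E_{P,j}|\le w_{P,j}^2$ for all $j$. Then:*

*(a) $|\langle z_P,z_Q\rangle|\le K\mu+K\,\mathbb I(P\sim Q)$.*

*(b) $\mathbb E_P|\langle\theta,z_P\rangle|^2\le Ka^2\|\theta\|^2$ for all $\theta\in\mathbb C^s$.*

*(c) For each real unit vector $\theta$ there are $c_i\ge0$ with $\sum_ic_i\le K$ such that $|\langle\theta,z_{(i,k)}\rangle|^2\le c_i+c_k+K\mu$ for all $i,k$.*

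*Proof.* By (6), $\|E_P\|\le\|w_P\|_\infty\|w_P\|\le6\mu$. Also $|w_P^\top w_Q|\le4\mu$ unless $P\sim Q$. This proves (a).

By Cauchy–Schwarz, $|\langle\theta,E_P\rangle|^2\le\|w_P\|^2\sum_j|\theta_j|^2w_{P,j}^2$. Averaging and using (6) proves (b).

For (c), let $I=\{i:(\theta^\top u_i)^2>2\mu\}$ and $S=\sum_{i\in I}(\theta^\top u_i)^2$. The sum $S$ is at most the largest eigenvalue of the Gram matrix of $(u_i)_{i\in I}$. Gershgorin's theorem gives $S\le2+\mu|I|\le2+S/2$, so $S\le4$. Take $c_i=3(\theta^\top u_i)^2\,\mathbb I(i\in I)$. ∎

**Lemma 2 (nonlinear part).** *If $\|v\|_n\le1$ and $2\le q\le3\log p$, then*
$$\|f_v-f_v^{(1)}\|_{L_q}\le K\Big\{\sqrt{q/n}+a\big(\sqrt{\mu q}+\mu q^{3/2}\big)\Big\}.$$

*Proof.* **Step 1: the derivatives.** Fix $t>0$ and $\epsilon$. For distinct indices $j_1,\dots,j_d$,
$$\partial_{j_1}\cdots\partial_{j_d}\,e^{\mathrm it\epsilon^\top w}=e^{\mathrm it\epsilon^\top w}\prod_{h=1}^d\tilde w_{j_h},\qquad\tilde w_j=\tfrac12\epsilon_j\big(1-e^{-2\mathrm it\epsilon_jw_j}\big).$$
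The derivative vanishes if an index repeats. Since $|\tilde w_j-\mathrm itw_j|\le t^2w_j^2$, the vectors $z_P=\tilde w_P/(t+t^2)$ satisfy the hypothesis of Lemma 1. Define
$$T_d=\mathbb E_P\big[v_P\,e^{\mathrm it\epsilon^\top w_P}z_P^{\otimes d}\big],$$
and let $T_d^\circ$ be $T_d$ with all entries having a repeated index set to zero. By (2),
$$\partial^df_v=\frac1\pi\int_0^\infty\frac{(t+t^2)^d}{t}\,|\varphi(t)|^2\,\mathrm{Im}\,T_d^\circ\,dt .$$

Restricting a tensor to the entries with $j_1=j_2$ amounts to averaging it over a common random sign change in the first two slots. This increases none of our norms. Deleting those entries therefore at most doubles each norm, and $\mathcal M_d(T_d^\circ)\le8\mathcal M_d(T_d)$.

We also have $\partial f_v^{(1)}=\mathbb E\,\partial f_v$, and the higher derivatives of $f_v^{(1)}$ vanish. So (8) and (B1) give
$$\|f_v-f_v^{(1)}\|_{L_q}\le K\sup_{t,\epsilon}\mathcal M_d(T_d)\qquad\text{for each }d=1,2,3.\tag{9}$$

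**Step 2: the tensor norms.** Let $B=\|v\|_\infty$ and $\ell=n^{-1}\sum_i|v_i|$. Expanding the square gives
$$\|T_d\|_F^2\le\mathbb E_{P,Q}|v_Pv_Q|\,|\langle z_P,z_Q\rangle|^d .$$
By Lemma 1(a) and (7),
$$\|T_d\|_F^2\le K(\mu^d\ell^2+1/n),\qquad d=1,2 .$$
For $d=3$, bound one factor by Lemma 1(a). Then use $|v_Pv_Q|\le(v_P^2+v_Q^2)/2$, Lemma 1(b) and (7) to get
$$\|T_3\|_F^2\le K(\mu a^2+1/n).$$

By Hölder's inequality, $\|T_d\|_{\rm op}\le\sup_\theta\mathbb E_P|v_P|\,|\langle\theta,z_P\rangle|^d$, the supremum being over real unit vectors. Bound two of the factors by Lemma 1(c). For $d=3$, use also $\|z_P\|\le K$ and Lemma 1(b). This yields
$$\|T_2\|_{\rm op}\le K(B/n+\mu\ell),\qquad\|T_3\|_{\rm op}\le K(B/n+\mu a).$$

Finally, put $F_P=|v_P\langle\theta,z_P\rangle|$. Lemma 1(b) gives $\mathbb E_PF_P\le Ka$, and Lemma 1(c) gives $\mathbb E_PF_P^2\le K(B^2/n+\mu)$. By Lemma 1(a) and (7),
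$$\|T_3\|_{\rm mix}^2\le\sup_\theta\mathbb E_{P,Q}F_PF_Q|\langle z_P,z_Q\rangle|^2\le K\big(\mu^2a^2+B^2/n^2+\mu/n\big).$$

**Step 3: splitting $v$.** The map $v\mapsto f_v-f_v^{(1)}$ is linear. We may therefore split $v$ into three vectors according to the size of its entries, and use a different $d$ in (9) for each. By (B3), $\mu q^{3/2}\le6$.

For the entries with $|v_i|>\sqrt{n/q}$, we have $\ell\le\sqrt{q/n}$. Hence
$$\mathcal M_1(T_1)\le K\sqrt{q(1+\mu q)/n}\le K\sqrt{q/n}.$$

For the entries with $\sqrt n/q<|v_i|\le\sqrt{n/q}$, we have $\ell\le q/\sqrt n$ and $B\le\sqrt{n/q}$. Hence
$$\mathcal M_2(T_2)\le K\sqrt{q/n}\,(1+\mu q^{3/2})\le K\sqrt{q/n}.$$

For the remaining entries, $B\le\sqrt n/q$. Hence
$$\mathcal M_3(T_3)\le K\Big\{\sqrt{q/n}\,(1+\sqrt{\mu q})+a\sqrt{\mu q}+a\mu q^{3/2}\Big\}.$$
Adding the three bounds proves the lemma. ∎

**Lemma 3 (linear part).** *There is a deterministic matrix $\Lambda\in\mathbb R^{n\times s}$ such that, for all $v$, $\epsilon$ and $\theta$,*
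$$f_v^{(1)}(\epsilon)-\kappa\langle v,\mathbf Xb\rangle_n=\langle v,\Lambda\epsilon\rangle_n,\qquad\|\Lambda\theta\|_n\le K(\delta+\mu)a\|\theta\| .$$

*Proof.* We have $\mathbb E[\epsilon_j\sin(t\epsilon^\top w)]=\sin(tw_j)\prod_{l\ne j}\cos(tw_l)$ and $|\sin x-x\cos x|\le|x|^3/3$. So (2) gives
$$\big|\mathbb E[\epsilon_jG(\epsilon^\top w)]-\kappa(w)w_j\big|\le K|w_j|^3,\qquad\kappa(w):=\frac1\pi\int_0^\infty\prod_l\cos(tw_l)\,|\varphi(t)|^2\,dt .$$
Let $w=w_{(i,k)}$ with $i\ne k$. Since $|\cos x-e^{-x^2/2}|\le x^4/8$,
$$\Big|\prod_l\cos(tw_l)-e^{-t^2}\Big|\le\frac{t^4}8\sum_lw_l^4+t^2\Big|\frac{\|w\|^2}2-1\Big|\le4t^4\mu^2+t^2(\delta+\mu).$$
Thus $|\kappa(w)-\kappa|\le K(\delta+\mu)$.

Put $\rho_P=\mathbb E[\epsilon\,G(\epsilon^\top w_P)]-\kappa w_P$, which is zero when $i=k$. It is the sum of $(\kappa(w_P)-\kappa)w_P$ and a vector with entries at most $K\mu w_{P,j}^2$ in absolute value. By (6) and Lemma 1(b) with $\alpha=0$,
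$$\mathbb E_P(\theta^\top\rho_P)^2\le K(\delta+\mu)^2a^2\|\theta\|^2 .$$
Let row $i$ of $\Lambda$ be $n^{-1}\sum_k\rho_{(i,k)}$. The identity follows from $n^{-1}\sum_kw_{(i,k)}=u_i$, and the bound follows from Jensen's inequality. ∎

The next lemma explains why $\delta$ is multiplied by $\sqrt{\log s}$ rather than $\sqrt{\log p}$. It uses the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma 4.** *Let $m_1,\dots,m_p\in\mathbb R^s$ satisfy $\sum_{j\in J}(m_j^\top\theta)^2\le\sigma^2\|\theta\|^2$ for all $\theta$ and all $|J|\le s$. Then*
$$\mathbb P\Big(\max_j|m_j^\top\epsilon|>2\sigma\big(1+\sqrt{\log s}\big)\Big)\le4/s .$$

*Proof.* Since $\|\epsilon\|^2=s$, fewer than $s$ indices can satisfy $|m_j^\top\epsilon|>\sigma$. Hence $\sum_j\mathbb P(|m_j^\top\epsilon|>\sigma)\le s$.

Fix $j$ and stop the partial sums of $m_j^\top\epsilon$ when they first leave $[-\sigma,\sigma]$. By Lévy's inequality, this happens with probability at most $2\,\mathbb P(|m_j^\top\epsilon|>\sigma)$. Since $\|m_j\|\le\sigma$, the stopped sum is at most $2\sigma$ in absolute value. By Hoeffding's inequality, the rest of the sum exceeds $2\sigma\sqrt{\log s}$ in absolute value with conditional probability at most $2/s^2$. Summing over $j$ finishes the proof. ∎

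### A.3 Proof of Theorem 1

For $j\in\mathcal A^\star$, let $v^{(j)}$ be the column of $\mathbf X_{\mathcal A^\star}C_{\mathcal A^\star,\mathcal A^\star}^{-1}$ indexed by $j$. For $j\notin\mathcal A^\star$, let $v^{(j)}$ be the residual of column $j$ after projection on the columns of $\mathbf X_{\mathcal A^\star}$. Put $d^o=\mathbf X^\top(R-\mathbf X\hat\beta^o)/n$, which vanishes on $\mathcal A^\star$. Then
$$\langle v^{(j)},R-\kappa\mathbf Xb\rangle_n=\begin{cases}\hat\beta^o_j-\kappa b_j,&j\in\mathcal A^\star,\\ d^o_j,&j\notin\mathcal A^\star.\end{cases}$$

The two groups of vectors are orthogonal to each other. By (B2), any $s$ of the vectors have a Gram matrix, with respect to $\langle\cdot,\cdot\rangle_n$, of norm at most $\max\{1/m,M\}$. After dividing by a constant we may take this bound to be 1. For each $v=v^{(j)}$, Lemma 3 gives
$$\langle v,R-\kappa\mathbf Xb\rangle_n=\big(\langle v,R\rangle_n-f_v\big)+\big(f_v-f_v^{(1)}\big)+\langle v,\Lambda\epsilon\rangle_n .$$

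*First term.* Changing $e_i$ changes $R_i$ by at most 1 and every other $R_k$ by at most $1/n$. It therefore changes $\langle v,R\rangle_n$ by at most $(|v_i|+1)/n$. The squares of these bounds sum to at most $4/n$. By McDiarmid's inequality, applied given $\epsilon$, the first term is at most $2\sqrt{\log p/n}$ in absolute value for all $j$, except with probability $2/p$.

*Second term.* Apply Lemma 2 with $q=3\log p$, followed by Markov's inequality. The second term is at most $K\eta$ in absolute value for all $j$, except with probability $p^{-2}$.

*Third term.* Lemma 4 applies to $m_j=\Lambda^\top v^{(j)}/n$ with $\sigma=K(\delta+\mu)a$. The third term is at most $K\eta$ in absolute value for all $j$, except with probability $4/s$.

The three exceptional probabilities sum to at most $7/s$. ∎

### A.4 Proof of Theorem 2

Work on the event of Theorem 1 and put $\beta_*=\kappa a_{\min}/2$. For large $K_1$, the entries of $\hat\beta^o$ on $\mathcal A^\star$ have the correct signs and are at least $\beta_*$ in absolute value.

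*Part 1.* Let $\beta$ be supported in $\mathcal B$, with $|\mathcal B|\le s$. Put $h=\beta-\hat\beta^o$, $k_1=|\mathcal A^\star\setminus\mathcal B|$ and $k_2=|\mathcal B\setminus\mathcal A^\star|$. Use $h^\top Ch\ge m\|h\|^2$ and minimize over the coordinates of $h$ in $\mathcal B\setminus\mathcal A^\star$. This gives
$$l_n(\beta)-l_n(\hat\beta^o)=h^\top Ch-2h^\top d^o\ge m\beta_*^2k_1-K\eta^2k_2.\tag{$*$}$$
If $\mathcal B\ne\mathcal A^\star$, then $k_1\ge\max\{k_2,1\}$, and the right side is positive for large $K_1$.

*Part 2.* The exchange argument is in the style of Jain et al. (2011). Let $\mathcal B\ne\mathcal A^\star$ be the current set, and put
$$I=\mathcal A^\star\setminus\mathcal B,\qquad J=\mathcal B\setminus\mathcal A^\star,\qquad U=\mathcal A^\star\cup\mathcal B,\qquad k=|I|=|J| .$$
We have $(\hat\beta^o-\hat\beta)_U=C_{U,U}^{-1}(d-d^o)_U$. Here $d_U$ is supported on $I$ and $d^o_U$ is supported on $J$. An off-diagonal block of $C_{U,U}^{-1}$ has norm at most $(1/m-1/M)/2$. Therefore
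$$\|\hat\beta_J\|\le\frac12\Big(\frac1m-\frac1M\Big)\|d_I\|+\frac{\|d^o_J\|}m,\qquad\sqrt k\,\beta_*\le\frac{\|d_I\|+\|d^o_J\|}m .$$
Since $\|d^o_J\|\le K\eta\sqrt k$, a large $K_1$ makes $\|d_I\|\ge m\beta_*\sqrt k/2$ and makes $\|d_J^o\|/\|d_I\|$ as small as we wish. As $M<3m$, it follows that $M\|\hat\beta_J\|\le\rho\|d_I\|$ for a constant $\rho<1$.

Let the splice of size $k$ remove $S_1$ and add $S_2$. Set the coefficients on $S_1$ to zero, and those on $S_2$ to $d_{S_2}/M$. By (B2), this lowers the loss by at least
$$\frac{\|d_{S_2}\|^2}M-M\|\hat\beta_{S_1}\|^2\ge\frac{\|d_I\|^2}M-M\|\hat\beta_J\|^2\ge\frac{(1-\rho^2)m^2\beta_*^2}{4M}>\tau .$$
Refitting can only lower it further. So the algorithm cannot stop at $\mathcal B$. The loss of every fit lies in $[0,1/4]$, so at most $1/(4\tau)$ splices are accepted. ∎

### A.5 Proofs of Corollaries 1 and 2

We have $\sum_ja_j^2=\mathrm{tr}\,\Gamma\in[1-\delta,1+\delta]$. Under (5), both $a_{\min}$ and $a_{\max}$ are therefore of order $s^{-1/2}$. Choosing $K$ large and $c$ small makes $\eta/a_{\min}$ as small as required. This proves Corollary 1.

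For Corollary 2, centering the columns does not change the ranks. Rescaling a column, and its coefficient inversely, does not change $u_i$. The subgaussian covariance bound (Vershynin, 2018, Section 4.7) and a union bound show that the sample and population covariances differ by $O_p(\sqrt{s\log p/n})$ in operator norm, uniformly over principal submatrices of order $2s$. So (B2) holds with constants arbitrarily close to $m$ and $M$.

Before centering, $\delta\le\delta_0$ with probability tending to one. Given $u_i$ with $\|u_i\|^2\le2$, the product $u_i^\top u_k$ for $k\ne i$ is subgaussian with scale $O(s^{-1/2})$. The same is true of each entry of $u_k$. Hence $\mu=O_p(\sqrt{\log n/s})$. Centering changes $\delta$ and $\mu$ by $O_p(n^{-1/2})$. Corollary 1 now applies conditionally on the design. ∎

### A.6 Proof of Theorem 3

The hypotheses imply those of Theorem 2, so $\mathcal A^\star$ is among the candidates. They also make $s_{\max}\eta^2$ as small as we wish.

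We first bound $l^o=l_n(\hat\beta^o)$ from below. Smallness of $s\eta^2$ forces $n$ to be large. It also forces $\mathrm{tr}\,\Gamma\le1.01$, since otherwise $\delta>0.01$ and $sa^2>1$. The variable $\|\mathbf Xb\|_n^2=\epsilon^\top\Gamma\epsilon$ has mean $\mathrm{tr}\,\Gamma$ and variance at most $2\|\Gamma\|_F^2\le4Ma^2$. So it is at most $1.02$, except with probability $Ka^2$. Then
$$\sqrt{l^o}\ge\|R\|_n-\kappa\|\mathbf Xb\|_n-K\sqrt s\,\eta\ge\sqrt{\frac{1-n^{-2}}{12}}-\sqrt{\frac{1.02}{4\pi}}-K\sqrt s\,\eta\ge10^{-3}.$$

Inequality $(*)$ now holds for all $|\mathcal B|\le s_{\max}$. Put $x=4m\beta_*^2k_1\le1$ and $y=K\eta^2k_2/l^o\le1/2$. Since $l^o\le1/4$, the ratio of the minimum loss on $\mathcal B$ to $l^o$ is at least $1+x-y\ge(1+x)(1-y)$. Its logarithm is at least $x/2-2y$. Hence
$$\mathrm{GIC}_\lambda(\mathcal B)-\mathrm{GIC}_\lambda(\mathcal A^\star)\ge(2m\beta_*^2-\lambda)k_1+(\lambda-K\eta^2)k_2,$$
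which is positive for $\mathcal B\ne\mathcal A^\star$. ∎

### A.7 Proofs of Theorems 4 and 5

Condition on $\epsilon$. Let $F_Y$ be the distribution function of $Y$, and put $\gamma=\mathrm{Cov}(X,F_Y(Y))$.

**Lemma 5.** *Suppose $\mathbb EX=0$, $\mathrm{Cov}(X)=I$, $p\le2s$, $\max_j\mathbb EX_j^4\le Ks$ and $n=s^6$. Then $\|C-I\|_{\rm op}=o_p(1/s)$. If*
$$\max_{j\notin\mathcal A^\star}\gamma_j^2\ge\min_{j\in\mathcal A^\star}\gamma_j^2+c/s,$$
*then, with probability tending to one uniformly over such $\epsilon$, no solution of (4) has support $\mathcal A^\star$. The same holds for the raw response with $\gamma=\mathrm{Cov}(X,Y)$, provided $\mathbb EY^4$ and $\max_j\mathbb EX_j^4$ are bounded.*

*Proof.* Chebyshev's inequality gives $\|C-I\|_F=O_p(s^{-3/2})$, both before and after standardization. Before scaling,
$$\hat\gamma_j=\langle\mathbf X_j,R\rangle_n=\frac1{2n^2}\sum_{i,k}x_{ij}\,\mathrm{sgn}(y_i-y_k)$$
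has mean $(1-1/n)\gamma_j$ and variance $O(1/n)$. So $\|\hat\gamma-\gamma\|=o_p(1/s)$. The same bound holds for the sample covariance with the raw response.

The minimum loss on $\mathcal B$ is therefore $l_n(0)-\|\gamma_{\mathcal B}\|^2+o_p(1/s)$, uniformly in $\mathcal B$. A single exchange improves on $\mathcal A^\star$. ∎

*Proof of Theorem 4.* Gaussian tail bounds and a union bound give, uniformly in $i,k$ and up to errors $O_p(\sqrt{\log s/s})$,
$$u_i^\top u_k=(1+\omega_i\delta_0)\,\mathbb I(i=k)\ \ \text{in (a)},\qquad u_i^\top u_k=\mathbb I(i=k)+\frac{D_i^\top D_k}{2s}\ \ \text{in (b)}.$$
In both designs $\max_i\|u_i\|_\infty=O_p(s^{-1/4})$, and in (a) it is $O_p(\sqrt{\log s/s})$. This proves the claims about $\delta$ and $\mu$.

By Bessel's inequality, $\min_{j\in\mathcal A^\star}\gamma_j^2\le1/(12s)$. By Lemma 5, it suffices to find an irrelevant $j$ with $|\gamma_j|\ge s^{-1/2}$. The index $Z=b^\top X$ is symmetric. With $\psi(t)=\mathbb E\cos tZ$, equation (2) gives
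$$\gamma_j=\frac1\pi\int_0^\infty\mathbb E[X_j\sin tZ]\;\psi(t)\,|\varphi(t)|^2\,\frac{dt}t.\tag{10}$$

The variables $S_l=(H^\top\epsilon)_l$ are $N$ independent standardized binomial variables. By the moderate deviation form of the de Moivre–Laplace theorem, $\max_l|S_l|/\sqrt{\log s}\to1$ in probability. Fix signs for which this ratio lies in $[1/2,2]$, and let $l$ attain the maximum.

*Design (a).* Here $\psi(t)=e^{-t^2/2}\cosh(\delta_0t^2/2)$. Gaussian integration by parts gives
$$\mathbb E[X_{s+l}\sin tZ]=-\sqrt{1-\delta_0^2}\,\frac{S_l}{\sqrt s}\,te^{-t^2/2}\sinh(\delta_0t^2/2).$$
Therefore
$$|\gamma_{s+l}|=\frac{\sqrt{1-\delta_0^2}\,|S_l|}{2\pi\sqrt s}\int_0^\infty e^{-t^2}\sinh(\delta_0t^2)\,|\varphi(t)|^2\,dt\ge c\,\delta_0\sqrt{\frac{\log s}s}=\frac{cK_0}{\sqrt s}.$$

*Design (b).* Here $Z$ is the sum of $\sum_hD_hS_h/\sqrt{2s}$ and an independent centered Gaussian variable with variance $\nu\in[1/2,1]$. So $\psi(t)=e^{-\nu t^2/2}\chi(t)$, where $1-2\pi_0\le\chi\le1$ and $\pi_0=\mathbb P(D\ne0)=1/(\mu_0\sqrt s)$. Put $x=\sqrt{\mu_0/2}\,S_l$. Then
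$$\mathbb E[D_l\sin tZ]=\frac{\sin(tx)\,e^{-\nu t^2/2}}{\sqrt{\mu_0s}},\qquad\mathbb E[(H^\top\xi)_l\sin tZ]=\frac{tx\,\psi(t)}{\sqrt{\mu_0s}} .$$
By (10),
$$\gamma_{s+l}=\frac1{\pi\sqrt{2\mu_0s}}\int_0^\infty\frac{\sin(tx)-tx\,\chi(t)}t\,e^{-\nu t^2}\chi(t)\,|\varphi(t)|^2\,dt .$$
We have $x\to0$ and $\pi_0=o(x^2)$. The function $tx-\sin tx$ has constant sign for $t>0$, and its absolute value is at least $c|tx|^3$ for $t\le1$. Hence
$$|\gamma_{s+l}|\ge\frac{c|x|^3-K\pi_0|x|}{\sqrt{\mu_0s}}\ge\frac{c\,\mu_0\log^{3/2}s}{\sqrt s}=\frac{cK_0}{\sqrt s}.$$

In both designs $c$ does not depend on $K_0$, so a large $K_0$ completes the proof. ∎

*Proof of Theorem 5.* The bounds on $\delta$ and $\mu$ follow from Gaussian tail bounds, and Lemma 5 gives (B2). The success of (4) in part 1 then follows from Corollary 1.

Now $Z=b^\top X$ is standard Gaussian, and $\|\xi\|^2-Z^2$ is independent of $Z$. For square-integrable $\phi(Z)$ and $j\le s$,
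$$|\mathbb E[X_j\phi(Z)]|=\frac{|\mathbb E[Z\phi(Z)]|}{\sqrt s},\qquad\mathbb E[X_{s+1}\phi(Z)]=\frac{\mathbb E[(Z^2-1)\phi(Z)]}{\sqrt{2s}} .$$
For $\phi(z)=e^{2z}$, the second quantity is $\sqrt2$ times the first. In part 1, $\mathbb E[Y\mid X]$ is a constant multiple of $e^{2Z}$, so Lemma 5 applies to the raw response.

In part 2, $\mathbb E[F_Y(Y)-1/2\mid X]=\phi_\sigma(Z)$, where
$$\phi_\sigma(z)=\mathbb E\,G\big((e^{2z}-e^{2Z'})/\sigma\big)$$
and $Z'$ is standard Gaussian. Since $|G(x)|\le K|x|$, dominated convergence gives
$$\sigma\phi_\sigma(Z)\to G'(0)\big(e^{2Z}-\mathbb Ee^{2Z}\big)\quad\text{in }L^2\text{ as }\sigma\to\infty .$$
The ratio of the two covariances does not depend on $s$ or $\epsilon$, and it tends to $\sqrt2$. It therefore exceeds 1 for a large fixed $\sigma$, and Lemma 5 applies. ∎
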